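# A short proof of the risk bounds for the surrogate efficient score estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Ning and Chen introduced a distributed estimator of a parameter shared by $K$ sites, each with $n$ observations and its own nuisance parameter. Their main theorems bound its expected distance from the pooled maximum likelihood estimator by $O(n^{-1})$ after one round and by $O(K^{-1/2}n^{-1}+n^{-3/2})$ after further rounds. We derive both bounds from one deterministic inequality, without a stochastic expansion of any estimator. The argument gives the stronger rate $n^{-(T+1)/2}$ after $T$ rounds, which cannot be improved in general, and the efficient limiting distribution follows in a few lines. We state two regularity conditions that the original proof uses without listing them, and show by examples that neither can be omitted.

*KEY WORDS*: Contraction; distributed inference; efficient score; profile likelihood; site-specific nuisance parameters

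&nbsp;

When hospitals cannot exchange patient records, a joint analysis has to be assembled from summaries. The natural benchmark is the estimator that pooling would have produced. For identically distributed data, Zhang et al. (2013) analysed the average of the local estimators. Shamir et al. (2014), Wang et al. (2017) and Jordan et al. (2019) instead corrected a local likelihood with gradients from the other sites. Jordan et al. (2019) showed that each correction shrinks the distance to the pooled estimator by a factor of order $n^{-1/2}$, and Fan et al. (2023) gave a deterministic analysis of such contractions. Comparisons of this kind for Newton-type iterations appear already in Robinson (1988).

Duan et al. (2022) allowed each site its own nuisance parameter. They replaced the score by the efficient score, and reweighted the data of one site by density ratios to imitate the others. Gu and Chen (2023) later studied weighted averages in a similar setting. To our knowledge, the original proof is the only one available for the estimator of Duan et al. It rests on nine supplementary lemmas. These invert an information matrix whose dimension grows with $K$, introduce an auxiliary estimator, and expand the local, pooled, auxiliary and updated estimators separately so that the leading terms can be cancelled.

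In this paper we show that a contraction argument makes these steps unnecessary. One inequality bounds the error of a round by the root mean square distance of its input from the pooled estimator. After the first round, the updated and the pooled nuisance estimators are two values of the same Lipschitz function of the common parameter. The inequality can therefore be iterated. This proves Theorems 1 and 2 of Duan et al. together, in a sharper form, and their Theorems 3 and 4 follow. We cite their results by the numbering of the arXiv version, and use none of them. Beyond calculus, the risk bound needs only Bernstein's inequality and Brouwer's fixed point theorem.

## 1. The contraction argument for homogeneous data

We first recall the mechanism behind the bound of Jordan et al. (2019). Let $L$ be the pooled log-likelihood, with maximizer $\hat\theta$, and let $L_1$ be the log-likelihood at Site 1, both divided by their sample sizes. The surrogate score based on an initial value $\bar\theta$ is $\nabla L(\bar\theta)+\nabla L_1(\theta)-\nabla L_1(\bar\theta)$. Since $\nabla L(\hat\theta)=0$, it equals
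$$-B(\bar\theta-\hat\theta)-\tilde B(\theta-\bar\theta),$$
where $B$ and $\tilde B$ are negative Hessians averaged along segments. Both are close to the information matrix $I$. Hence $\bar\theta$ nearly cancels and leaves $-I(\theta-\hat\theta)$, whose root is $\hat\theta$. We shall obtain the same cancellation in the presence of $K$ nuisance parameters.

## 2. The estimator for heterogeneous data

Let $Y_{ij}\sim f(y;\theta_j^*)$, for $i\le n$ and $j\le K$, be independent, where $\theta_j^*=(\beta^*,\gamma_j^*)\in\Theta=\mathcal B\times\mathcal G\subset\mathbb R^p\times\mathbb R^{d-p}$. Put
$$L_j(\theta)=\frac1n\sum_{i=1}^n\log f(Y_{ij};\theta),\qquad H_j=-\nabla^2L_j,\qquad I_j=E\,H_j(\theta_j^*).$$
The pooled estimator $\hat\theta_j=(\hat\beta,\hat\gamma_j)$, $j\le K$, maximizes $\sum_jL_j(\beta,\gamma_j)$.

For a $d\times d$ matrix $A$ with invertible block $A_{\gamma\gamma}$, define the $p\times d$ matrix
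$$\Pi(A)=(\mathrm{Id}_p,\;-A_{\beta\gamma}A_{\gamma\gamma}^{-1}).$$
The efficient score at Site $j$ is $\Pi(I_j)\nabla L_j$. Its orthogonality to the nuisance parameter is the identity
$$\Pi(I_j)I_j=(J_j,\;0),\tag{2.1}$$
where $J_j=I_{j,\beta\beta}-I_{j,\beta\gamma}I_{j,\gamma\gamma}^{-1}I_{j,\gamma\beta}$ is the partial information. Let $J=K^{-1}\sum_jJ_j$.

The *input* of a round is a collection $\bar\theta_j=(\bar\beta,\bar\gamma_j)$, $j\le K$. From it, Site 1 forms the tilted log-likelihoods
$$\tilde L_j(\theta)=\frac1n\sum_{i=1}^n\frac{f(Y_{i1};\bar\theta_j)}{f(Y_{i1};\bar\theta_1)}\log f(Y_{i1};\theta),\qquad \tilde H_j=-\nabla^2\tilde L_j.$$
With $A_j=H_j(\bar\theta_j)$ and $\tilde A_j=\tilde H_j(\bar\theta_j)$, the surrogate efficient score of Duan et al. is
$$\tilde U(\beta)=\frac1K\sum_{j=1}^K\Big[\Pi(A_j)\nabla L_j(\bar\theta_j)+\Pi(\tilde A_j)\big\{\nabla\tilde L_j(\beta,\bar\gamma_j)-\nabla\tilde L_j(\bar\theta_j)\big\}\Big].\tag{2.2}$$
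Write $\gamma_j(\beta)=\arg\max_\gamma L_j(\beta,\gamma)$.

**Algorithm 1** (Duan et al., 2022).

1. Compute $(\bar\beta_j,\bar\gamma_j)=\arg\max L_j$ at each site, and set $\bar\beta=K^{-1}\sum_j\bar\beta_j$.
2. With input $\{(\bar\beta,\bar\gamma_j)\}$, solve $\tilde U(\beta)=0$ to obtain $\tilde\beta^{(1)}$.
3. For $t=2,\dots,T$, with input $\{(\tilde\beta^{(t-1)},\gamma_j(\tilde\beta^{(t-1)}))\}$, solve $\tilde U(\beta)=0$ to obtain $\tilde\beta^{(t)}$.

If there are several roots in $\mathcal B$, we take one nearest to the current $\bar\beta$. An estimator of $\beta$ that is undefined for the observed sample is set to a fixed point of $\mathcal B$.

**Remark 1.** The pooled likelihood equations are $\sum_j\nabla_\beta L_j(\hat\theta_j)=0$ and $\nabla_\gamma L_j(\hat\theta_j)=0$ for each $j$. They imply
$$\sum_{j=1}^K\Pi(A_j)\nabla L_j(\hat\theta_j)=0\tag{2.3}$$
for *any* matrices $A_j$ in the domain of $\Pi$. Duan et al. use this identity for the second round. We use it in every round, in place of the equation $\nabla L(\hat\theta)=0$ of Section 1.

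## 3. Main results

Norms are Euclidean or operator norms. Constants, including those in the assumptions, do not depend on $j$, $n$, $K$ or $T$, and the values of $C$ and $c$ may change between occurrences. We call $X$ sub-exponential if $E\exp(|X|/b)\le2$, with one constant $b$ throughout. The first five assumptions are those of Duan et al.

**Assumption 1.** The set $\mathcal B$ is compact and convex, and has $\beta^*$ in its interior.

**Assumption 2.** The eigenvalues of every $I_j$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$.

**Assumption 3.** The entries of $\nabla\log f(Y_{ij};\theta_j^*)$ and $\nabla^2\log f(Y_{ij};\theta_j^*)$ are sub-exponential.

**Assumption 4.** The function $E\log f(Y_{ij};\theta)$ is maximized only at $\theta_j^*$.

For $\eta=(\bar\beta,\bar\gamma_1,\bar\gamma_j)$, with true value $\eta_j^*=(\beta^*,\gamma_1^*,\gamma_j^*)$, define the tilted Hessian
$$G(y;\beta,\eta)=-\frac{f(y;\bar\beta,\bar\gamma_j)}{f(y;\bar\beta,\bar\gamma_1)}\,\nabla^2\log f(y;\beta,\bar\gamma_j).$$

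**Assumption 5.** For some $\rho>0$, the balls of radius $\rho$ about the $\theta_j^*$ lie in $\Theta$. For arguments within $\rho$ of $\theta_j^*$, $\beta^*$ and $\eta_j^*$, respectively,
$$\|\nabla^2\log f(y;\theta)-\nabla^2\log f(y;\theta')\|\le m_1(y)\|\theta-\theta'\|,$$
$$\|G(y;\beta,\eta)-G(y;\beta',\eta')\|\le m_2(y)\{\|\beta-\beta'\|+\|\eta-\eta'\|\},$$
where all $m_k(Y_{ij})$ are sub-exponential.

The original proof relies on two further conditions; see Remark 2. Put $M=2b$, fix a radius $0<r\le\min\{\rho,\mu_-/(4M)\}$, and let $D_j=\{\theta:\|\theta-\theta_j^*\|\le r\}$.

**Assumption 6** (Overlap). The densities have a common support, and the entries of $G(Y_{i1};\beta^*,\eta_j^*)$ are sub-exponential.

**Assumption 7** (Localization). At least one of the following holds.

(a) The set $\Theta$ is convex and $\log f(y;\cdot)$ is concave.

(b) Maximizers are understood locally, that is, the parameter at Site $j$ is restricted to $D_j$.

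(c) For some constant $\kappa>0$ and each $j$, with probability at least $1-Ce^{-cn}$,
$$L_j(\theta)\le L_j(\theta_j^*)-\kappa\quad\text{whenever }\|\theta-\theta_j^*\|\ge r.\tag{3.1}$$

**Remark 2.** Duan et al. use Assumption 6 when they change measure in their Lemma S.11, and when they apply an exponential tail bound to the tilted Hessian in their Lemma S.9. They locate their maximizers by Lemma 6 of Zhang et al. (2013), which is a result for convex losses and so corresponds to case (a). Cases (b) and (c) cover likelihoods that are not concave, and (c) is a quantitative form of the identifiability condition of Jordan et al. (2019). Section 4 shows that the original theorems fail if either Assumption 6 or Assumption 7 is simply deleted.

Our main result treats all rounds at once.

**Theorem 1.** *Under Assumptions 1–7 there is a constant $C_0$ such that, for $n\ge C_0\log K$ and all integers $T\ge s\ge1$,*
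$$E\|\tilde\beta^{(T)}-\hat\beta\|\le\frac{C(s)}{n^{(s+1)/2}},$$
*where $C(s)$ does not depend on $n$, $K$ or $T$.*

**Remark 3.** The case $s=1$ gives Theorem 1 of Duan et al. The case $s=2$ gives their Theorem 2, uniformly in $T\ge2$ and without the term $K^{-1/2}n^{-1}$. The case $s=T$ shows that $\tilde\beta^{(T)}-\hat\beta=o_P\{(Kn)^{-1/2}\}$ whenever $K=o(n^T)$. Their condition $n\gtrsim\log K$ must be read with a sufficiently large constant, as it is here; see Remark 4.

For inference, let $\bar\gamma_j$ be the nuisance inputs of round $T$, and put
$$\tilde I_j=\frac1n\sum_{i=1}^nG\{Y_{i1};\tilde\beta^{(T)},(\tilde\beta^{(T)},\bar\gamma_1,\bar\gamma_j)\}.$$
Define $\tilde J$ from the $\tilde I_j$ as $J$ is defined from the $I_j$. The next result recovers Theorems 3 and 4 of Duan et al.

**Theorem 2.** *Under Assumptions 1–7, if $n\to\infty$ and $K/n\to0$, then for every $T\ge1$,*
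$$Kn(\tilde\beta^{(T)}-\beta^*)^\top J(\tilde\beta^{(T)}-\beta^*)\to\chi_p^2$$
*in distribution. The same holds with $\tilde J$ in place of $J$.*

## 4. Sharpness and the role of the assumptions

The following examples play no part in the proofs of the theorems.

**Proposition 1.** *Let $K=2$, and let all maximizers be global.*

*(i) There is a model satisfying Assumptions 1–7 in which, for every $T$,*
$$\liminf_{n\to\infty} n^{(T+1)/2}E\|\tilde\beta^{(T)}-\hat\beta\|>0.$$

*(ii) There is a model satisfying all the assumptions except Assumption 6 in which, for every $T$,*
$$\liminf_{n\to\infty} n^{1/2+T/5}E\|\tilde\beta^{(T)}-\hat\beta\|>0.$$
*In particular, the error is not $O(n^{-1})$ for $T=1$ or $T=2$.*

*(iii) There is a model satisfying Assumptions 1–6 in which, with probability tending to one, neither the local nor the pooled maximum likelihood estimators exist.*

**Remark 4.** In the model for (i), each site has a singular nuisance Hessian with probability at least $2^{-n}$. With $K=3^n$ such sites, (2.2) is undefined with probability tending to one. Thus $C_0$ cannot be arbitrarily small.

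## 5. Discussion

The nuisance parameters enter the proof only through averages over sites, which is why their growing number causes no difficulty. The restriction on $K$ comes from a single union bound. Density ratio tilting serves only to give Site 1 an estimate of each $I_j$ with error of order $n^{-1/2}$, and this error is the contraction factor. When the sites overlap poorly the factor deteriorates, as in Proposition 1(ii). We have not determined the weakest tail condition that could replace Assumption 6.

# Supplementary material

## Appendix A: three lemmas

We measure the sampling error at the true parameters by
$$\xi_j=\|\nabla L_j(\theta_j^*)\|+\|H_j(\theta_j^*)-I_j\|+\Big\|\frac1n\sum_{i=1}^nG(Y_{i1};\beta^*,\eta_j^*)-I_j\Big\|,\qquad \xi=\xi_1+\Big(\frac1K\sum_{j=1}^K\xi_j^2\Big)^{1/2}.$$
As in Zhang et al. (2013), we argue deterministically on a good event. Let $\mathcal E$ be the event that, for every $j$,
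$$\xi_j\le\delta,\qquad \frac1n\sum_{i=1}^nm_k(Y_{ij})\le M\quad(k=1,2),\tag{A.1}$$
and (3.1) holds. In cases (a) and (b) of Assumption 7 we take $\kappa=\mu_-r^2/8$.

The constant $\delta\le\min(\mu_-/4,\mu_-r/8)$ is chosen last, to meet finitely many smallness requirements below. The constants in our deterministic bounds do not depend on it. On $\mathcal E$ we have $\xi\le2\delta$.

Under (A.1), Assumption 5 gives, for $\theta\in D_j$ and $h=\|\theta-\theta_j^*\|$,
$$\|H_j(\theta)-I_j\|\le\xi_j+Mh\le\mu_-/2.\tag{A.2}$$
So the eigenvalues of $H_j$ lie in $[\mu_-/2,2\mu_+]$ throughout $D_j$, and Taylor's theorem gives
$$-\xi_jh-\mu_+h^2\le L_j(\theta)-L_j(\theta_j^*)\le\xi_jh-\mu_-h^2/4.\tag{A.3}$$

Call an input *admissible* if $\|\bar\theta_j-\theta_j^*\|\le R(\xi_j+\xi)$ for all $j$, where $R$ is the constant provided by Lemma 2.

**Lemma 1.** *The score $\nabla\log f(Y_{ij};\theta_j^*)$ has mean zero and covariance $I_j$. Moreover, $E\xi^q\le C(q)n^{-q/2}$ for every $q\ge2$, and $\mathrm{pr}(\mathcal E^c)\le CKe^{-cn}$.*

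**Lemma 2.** *There is a constant $R$ such that the following hold on $\mathcal E$.*

*(i) The input of the first round exists and is admissible.*

*(ii) The pooled estimator exists, solves the likelihood equations, and is admissible.*

*(iii) If $\|\beta-\hat\beta\|\le\xi$, then the input $\{(\beta,\gamma_j(\beta))\}$ exists and is admissible, and $\|\gamma_j(\beta)-\hat\gamma_j\|\le C\|\beta-\hat\beta\|$.*

**Lemma 3.** *On $\mathcal E$, a round with admissible input is well defined, and its output $\tilde\beta$ satisfies*
$$\|\tilde\beta-\hat\beta\|\le C\xi\Delta,\qquad\text{where}\quad\Delta=\Big(\frac1K\sum_{j=1}^K\|\bar\theta_j-\hat\theta_j\|^2\Big)^{1/2}\le4R\xi.$$

## Appendix B: proofs of the theorems

### Proof of Theorem 1

Work on $\mathcal E$, and put $e_t=\|\tilde\beta^{(t)}-\hat\beta\|$. Lemmas 2(i) and 3 give $e_1\le C_1\xi^2$.

Suppose that $e_{t-1}\le\xi$. By Lemma 2(iii), the input of round $t$ is admissible and has $\Delta\le Ce_{t-1}$. Lemma 3 then gives $e_t\le C_1\xi e_{t-1}$, where $C_1$ is chosen to serve in both bounds.

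Take $\delta\le1/(2C_1)$, so that $C_1\xi\le1$. By induction, $e_t\le\xi(C_1\xi)^t\le\xi$ for every $t$. Hence, for $T\ge s$, Lemma 1 gives
$$E\|\tilde\beta^{(T)}-\hat\beta\|\le C_1^s\,E\xi^{s+1}+\mathrm{diam}(\mathcal B)\,\mathrm{pr}(\mathcal E^c)\le C(s)n^{-(s+1)/2}+CKe^{-cn}.$$
With $C_0=2/c$, the last term is at most $Ce^{-cn/2}$ and is absorbed into the first. $\square$

### Proof of Theorem 2

Let $Z=K^{-1}\sum_j\Pi(I_j)\nabla L_j(\theta_j^*)$. On $\mathcal E$, identity (2.3) with $A_j=I_j$ gives
$$Z=\frac1K\sum_j\Pi(I_j)B_j(\hat\theta_j-\theta_j^*),$$
where $B_j$ is the average of $H_j$ along the segment from $\theta_j^*$ to $\hat\theta_j$. By (2.1), (A.2) and Lemma 2(ii), $\|Z-J(\hat\beta-\beta^*)\|\le C\xi^2$.

The eigenvalues of $J$ lie in $[\mu_-,\mu_+]$, because $J_j^{-1}$ is a diagonal block of $I_j^{-1}$. Lemma 1 and Theorem 1 therefore give
$$(Kn)^{1/2}J^{1/2}(\tilde\beta^{(T)}-\beta^*)=(Kn)^{1/2}J^{-1/2}Z+O_P\{(K/n)^{1/2}\}.$$
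The vector $Z$ is an average of $Kn$ independent centred vectors with bounded third moments. Its covariance is $J/(Kn)$, since $\Pi(I_j)I_j\Pi(I_j)^\top=J_j$. By Lyapunov's central limit theorem, the right side converges to $N(0,\mathrm{Id}_p)$.

Finally, on $\mathcal E$ the arguments of $G$ in $\tilde I_j$ are within $C(\xi_j+\xi)$ of their true values. Assumption 5 gives $\|\tilde I_j-I_j\|\le C(\xi_j+\xi)$. Inequality (C.2) below, with $A=B=\tilde I_j$, then yields $\|\tilde J-J\|\le C\xi=o_P(1)$. $\square$

## Appendix C: proofs of the lemmas

### Proof of Lemma 1

Let $W$ be the sum of $m_1(Y_{ij})$ and the norms of the gradient and Hessian of $\log f(Y_{ij};\cdot)$ at $\theta_j^*$. The ratio $f(Y_{ij};\theta)/f(Y_{ij};\theta_j^*)$ has mean one. For $\|\theta-\theta_j^*\|\le h\le\min(1,\rho)$, its first two derivatives are bounded by $(W+W^2)e^{hW}$, which is integrable for small $h$. Differentiating twice under the expectation proves the first assertion. Also, $EG(Y_{i1};\beta^*,\eta_j^*)=I_j$ by a change of measure.

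Thus every entry of the three terms in $\xi_j$ is an average $\bar X$ of $n$ independent centred sub-exponential variables. Bernstein's inequality (Vershynin, 2010, Proposition 5.16) states that
$$\mathrm{pr}(|\bar X|>u)\le2\exp\{-cn\min(u^2,u)\}.$$
Integration gives $E\xi_j^q\le C(q)n^{-q/2}$, and Jensen's inequality gives the same bound for $\xi$. Since $Em_k(Y_{ij})\le M/2$, Bernstein's inequality also shows that (A.1) fails at a given site with probability at most $Ce^{-cn}$.

Under (A.1), inequality (A.3) gives $L_j(\theta)\le L_j(\theta_j^*)-\mu_-r^2/8$ on the boundary of $D_j$. In case (b) this is (3.1). In case (a), concavity extends it outward along rays from $\theta_j^*$. In case (c), the probability of (3.1) is given. A union bound over $j$ completes the proof. $\square$

### Proof of Lemma 2

By (3.1) and (A.3),
$$L_j(\theta)\ge L_j(\theta_j^*)\quad\text{implies}\quad\|\theta-\theta_j^*\|\le4\xi_j/\mu_-.\tag{C.1}$$

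*Local estimators.* By (3.1), $L_j$ attains its maximum in $D_j$, and (C.1) applies to the maximizer. Averaging gives $\|\bar\beta-\beta^*\|\le4\xi/\mu_-$, which proves (i).

*Profile maximizers.* Fix $a\in(0,r)$ with $\mu_-a+\mu_+a^2<\kappa$. If $\|\beta-\beta^*\|\le a$, then (A.3) gives $L_j(\beta,\gamma_j^*)>L_j(\theta_j^*)-\kappa$. By (3.1) and strict concavity on $D_j$, the maximizer $\gamma_j(\beta)$ exists and is unique. The point $(\beta,\gamma_j(\beta))$ is interior to $D_j$, so $\nabla_\gamma L_j$ vanishes there.

Subtracting these equations at two such values $\beta$ and $\beta'$ gives
$$B_{\gamma\beta}(\beta-\beta')+B_{\gamma\gamma}\{\gamma_j(\beta)-\gamma_j(\beta')\}=0,$$
where $B$ is an average of $H_j$ along a segment in $D_j$. Hence $\gamma_j(\cdot)$ is Lipschitz with constant $4\mu_+/\mu_-$. Also, $\|\gamma_j(\beta^*)-\gamma_j^*\|\le4\xi_j/\mu_-$ by (C.1).

*Pooled estimator.* Take $4\delta/\mu_-<a$. If $\|\beta-\beta^*\|>a$, then (C.1) shows that $L_j(\beta,\gamma_j)<L_j(\theta_j^*)$ for every $j$ and every $\gamma_j$. The pooled problem thus reduces to maximizing the continuous function $\sum_jL_j(\beta,\gamma_j(\beta))$ over $\|\beta-\beta^*\|\le a$. So $\hat\beta$ exists and $\hat\gamma_j=\gamma_j(\hat\beta)$. Each $\hat\theta_j$ is interior to $D_j$, so the likelihood equations hold.

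Put $h_j=\|\hat\theta_j-\theta_j^*\|$. Summing (A.3) gives $\sum_jh_j^2\le(4/\mu_-)\sum_j\xi_jh_j$. By the Cauchy–Schwarz inequality,
$$\|\hat\beta-\beta^*\|\le\Big(\frac1K\sum_jh_j^2\Big)^{1/2}\le4\xi/\mu_-.$$
If $\|\beta-\hat\beta\|\le\xi$, it follows that $\|\beta-\beta^*\|\le C\xi\le a$ for small $\delta$. The two bounds on $\gamma_j(\cdot)$ now give (iii), and taking $\beta=\hat\beta$ completes (ii). $\square$

### Proof of Lemma 3

Suppose that matrices $A$ and $B$ are within $\epsilon\le\mu_-/2$ of $I_j$. Then $\|A_{\gamma\gamma}^{-1}\|\le2/\mu_-$, and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives $\|\Pi(A)-\Pi(I_j)\|\le C\epsilon$. By (2.1),
$$\|\Pi(A)B-(J_j,0)\|\le C\epsilon.\tag{C.2}$$

The input and the pooled estimator are both admissible, and the root mean square of the numbers $\xi_j+\xi$ is at most $2\xi$. Hence $\Delta\le4R\xi$.

Let $\beta$ belong to the ball $V=\{\beta:\|\beta-\bar\beta\|\le2\Delta\}$. Then $\|\beta-\beta^*\|\le10R\xi$. For small $\delta$, all the arguments used below are therefore within $r$ of their true values, and Assumption 5 gives
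$$\|\tilde H_j(\beta,\bar\gamma_j)-I_j\|\le\xi_j+M\big(\|\beta-\beta^*\|+\|\bar\theta_1-\theta_1^*\|+\|\bar\theta_j-\theta_j^*\|\big)\le C(\xi_j+\xi).\tag{C.3}$$

By (2.3), we may replace $\nabla L_j(\bar\theta_j)$ in (2.2) by $\nabla L_j(\bar\theta_j)-\nabla L_j(\hat\theta_j)$. This gives the exact formula
$$\tilde U(\beta)=-\frac1K\sum_{j=1}^K\left[\Pi(A_j)B_j(\bar\theta_j-\hat\theta_j)+\Pi(\tilde A_j)\tilde B_j\begin{pmatrix}\beta-\bar\beta\\0\end{pmatrix}\right].$$
Here $B_j$ is the average of $H_j$ along the segment from $\hat\theta_j$ to $\bar\theta_j$, and $\tilde B_j$ is the average of $\tilde H_j$ along the segment from $\bar\theta_j$ to $(\beta,\bar\gamma_j)$.

By (A.2) and (C.3), the four matrices $A_j,B_j,\tilde A_j,\tilde B_j$ are within $C(\xi_j+\xi)$ of $I_j$. This is at most $\mu_-/2$ for small $\delta$, so (C.2) applies. Replacing both matrix products by $(J_j,0)$ turns the right side into
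$$-J(\bar\beta-\hat\beta)-J(\beta-\bar\beta)=-J(\beta-\hat\beta).$$
By the Cauchy–Schwarz inequality, the error of this replacement is at most
$$\frac CK\sum_{j=1}^K(\xi_j+\xi)\big(\|\bar\theta_j-\hat\theta_j\|+2\Delta\big)\le C\xi\Delta.$$
Since $\|J^{-1}\|\le1/\mu_-$, the continuous map $\Phi(\beta)=\beta+J^{-1}\tilde U(\beta)$ satisfies
$$\|\Phi(\beta)-\hat\beta\|\le C\xi\Delta\qquad(\beta\in V).\tag{C.4}$$

For small $\delta$ we have $C\xi\le1$. As $\|\hat\beta-\bar\beta\|\le\Delta$, the map $\Phi$ sends the closed ball $V$ into itself. By Brouwer's theorem it has a fixed point, which is a root of $\tilde U$; this device for likelihood equations goes back to Aitchison and Silvey (1958). A root $\tilde\beta$ nearest to $\bar\beta$ therefore exists and lies in $V$. Since $\Phi(\tilde\beta)=\tilde\beta$, inequality (C.4) is the required bound. $\square$

## Appendix D: proof of Proposition 1

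*The model for (i) and (ii).* Let $\mathcal B=[-1,1]$, $\mathcal G=[-3,-1]\cup[1,3]$, $\theta_1^*=(0,-2)$ and $\theta_2^*=(0,2)$. An observation is $Y=(X,W)$. The variable $X\in\{0,1,\dots\}$ has law $q_1$ if $\gamma<0$ and law $q_2$ if $\gamma>0$, where
$$q_1(0)=\tfrac12,\qquad q_2(0)=\tfrac14,\qquad q_1(x)\propto x^{-k},\quad q_2(x)\propto x^{-2}\quad(x\ge1),$$
and $k\in\{2,6\}$. Given $X=0$, the variable $W$ is Bernoulli with log odds $\gamma$. Given $X\ge1$, it is $N(\beta,1)$.

The Hessian is diagonal and bounded, and Assumptions 1–4 are immediate. Its nuisance entry vanishes when $X\ge1$, which justifies Remark 4. Near the true values, the Hessian and $G$ are constant in the parameters when $X\ge1$, and smooth at the two sample points with $X=0$. So Assumption 5 holds with constant $m_1$ and $m_2$.

The marginal likelihood of the $X_{ij}$ is largest at the true sign of $\gamma$, except with probability at most $[\sum_x\{q_1(x)q_2(x)\}^{1/2}]^n$, by Markov's inequality. The conditional log-likelihood of the $W_{ij}$ is concave on $\mathbb R^2$, so it satisfies (3.1) with the required probability, as in the proof of Lemma 1. That argument does not need the tilted term of $\xi_j$. Hence Assumption 7(c) holds.

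Let $N_j$ count the observations with $X_{ij}\ge1$, and let $\bar W_j$ be the mean of the corresponding $W_{ij}$. Put $w(x)=1(x\ge1)q_2(x)/q_1(x)$ and
$$v=\frac{N_1+N_2}{2n},\qquad\tilde v=\frac{N_1+\sum_iw(X_{i1})}{2n}.$$
Both tend to $5/8$ in probability. Fix $T$. With probability tending to one, $\bar\beta_j=\bar W_j$ and $\hat\beta=(N_1\bar W_1+N_2\bar W_2)/(N_1+N_2)$, and in each round
$$\tilde U(\beta)=v(\hat\beta-\bar\beta)-\tilde v(\beta-\bar\beta).$$
Solving this equation $T$ times gives
$$\tilde\beta^{(T)}-\hat\beta=\Big(\frac{\tilde v-v}{\tilde v}\Big)^T\Big(\frac12-\frac{N_1}{N_1+N_2}\Big)(\bar W_1-\bar W_2).\tag{D.1}$$
The middle factor tends to $1/10$, and $n^{1/2}(\bar W_1-\bar W_2)$ has a nondegenerate normal limit. Moreover,
$$2n(\tilde v-v)=\sum_i\{w(X_{i1})-1(X_{i2}\ge1)\}$$
is a sum of independent, identically distributed, centred variables.

For $k=2$, the weight $w$ is bounded. Then Assumption 6 holds, and $n^{1/2}(\tilde v-v)$ has a nondegenerate normal limit.

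For $k=6$, the summands are bounded below and have upper tail asymptotic to $cu^{-5/4}$. By the stable limit theorem (Feller, 1971, Section XVII.5), $n^{1/5}(\tilde v-v)$ converges to a nondegenerate stable law of index $5/4$.

None of these limits has an atom at zero. So for large $n$, with probability at least $1/2$, the absolute value of (D.1) exceeds a constant multiple of $n^{-(T+1)/2}$ when $k=2$, and of $n^{-1/2-T/5}$ when $k=6$. This proves (i) and (ii).

*The model for (iii).* We use a normal mixture of the kind considered by Kiefer and Wolfowitz (1956). With $\phi$ the standard normal density, let
$$f(y;\beta,\gamma)=\tfrac12\phi(y)+\tfrac1{2\gamma}\,\phi\{(y-\beta)/\gamma\},\qquad|\beta|\le1,\quad\gamma>0,$$
and let $\theta_1^*=\theta_2^*=(0,1/2)$. Near this point, $f/\phi\ge1/2$, and $f/\phi$ and each of its parameter derivatives are bounded uniformly in $y$. This gives Assumptions 3, 5 and 6.

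The two components of the score are nonzero functions, one odd and one even, which gives Assumption 2. Assumption 1 is clear, and Assumption 4 holds because the model is identifiable. If some $Y_{ij}$ lies in $[-1,1]$, setting $\beta=Y_{ij}$ and letting $\gamma_j\to0$ sends both $L_j$ and the pooled log-likelihood to infinity. With probability tending to one, both sites have such an observation. $\square$
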